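# A Sharp View of Two-Sided Representer Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix penalty that weights either the rows or the columns of its argument admits a representer theorem with one vector per observation. Argyriou & Dinuzzo (2014) stated a similar theorem for *two-sided* penalties, which weight both. We show that this statement is false, and we determine what holds instead for each of the three classes of penalties they considered. With $m$ observations and accuracy $\varepsilon$, Lipschitz orthomonotone penalties require rank $\Theta(m/\varepsilon)$ in the worst case. Those that are monotone in both Gram matrices require rank $(1+o(1))\,m\log^2(1/\varepsilon)/(2\pi^2)$. For penalties built from two weighted terms with condition number $\kappa$, we find the optimal number of representers exactly. It is about $\pi^{-2}m\log\kappa\log(1/\varepsilon)$, and the same explicit representers serve every loss and every such penalty, convex or not. With three terms, accuracy within a factor of two can already require rank $m\exp(c\kappa^{1/6})$.

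## 1. Introduction

Multitask learning and collaborative filtering estimate a $d\times n$ matrix from $m$ observations by solving

$$\min\{f(a_1^\top Wb_1,\dots,a_m^\top Wb_m)+\Omega(W): W\in\mathbf M_{d,n}\},\tag{1}$$

where $f$ is an error term and $\Omega$ is a penalty. A *representer theorem* replaces the $dn$ unknowns by a number governed by $m$. The original results concern Hilbert norms (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001). Their matrix versions cover spectral penalties and nondecreasing functions of $W^\top W$ (Abernethy et al., 2009; Argyriou et al., 2009).

Argyriou & Dinuzzo (2014) unified these results through subspace-valued maps and *orthomonotone* penalties, a framework later extended by Diwale & Jones (2018). One of their aims was to produce new representer theorems by combining old ones. Their main application, Example 4.3, concerns penalties such as a norm of $QW$ plus a norm of $WR$, which carry side information about both users and items. It asserts that (1) has a solution

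$$\hat W=\sum_{i=1}^m(a_iv_i^\top+u_ib_i^\top),\tag{2}$$

and hence one of rank at most $2m$.

The map used in that example is not idempotent, so their general theorem does not apply to it. In fact (2) fails: a single observation can force full rank. This leaves open whether two-sided penalties allow any reduction that is independent of the dimensions.

In this paper we answer that question for all three nested classes in their example. Let $\varepsilon$ be the accuracy, in the senses of Definitions 3.1 and 4.1.

- For two weighted terms, the optimal number of representers is exactly $mk$. Here $k\approx\pi^{-2}\log\kappa\log(1/\varepsilon)$ is determined by a Zolotarev number (Theorem 4.1).
- For Lipschitz penalties $h(W^\top W,WW^\top)$ with $h$ nondecreasing, the optimal rank is asymptotic to $m\log^2(1/\varepsilon)/(2\pi^2)$. No condition number appears (Theorem 4.2).
- For all Lipschitz orthomonotone penalties, the optimal rank is of order $m/\varepsilon$ (Theorem 4.3).

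We also show that combining representer theorems stops being cheap at the third term. The dependence on $\kappa$ then jumps from logarithmic to exponential in a power of $\kappa$ (Theorem 4.4).

The closest quantitative work concerns quadratic penalties, whose minimizers solve Sylvester equations. Beckermann & Townsend (2017) bound the singular values of such solutions by Zolotarev numbers, and Druskin et al. (2009) use Zolotarev poles in rational Krylov spaces. Kressner & Uschmajew (2016) obtain upper bounds for equations with more terms by tracking ranks along an iteration. Our upper bounds borrow these devices, but apply to nonsmooth and nonconvex problems, where no such equation is available.

Two other ideas have earlier sources. The passage from quadratic to general penalties is related to the theorem of Ameur (2003) on Hilbert couples, which contains the case $m=1$, $r=2$ of Lemma 3.1. The rational approximation estimates behind Theorem 4.2 follow Newman (1964) and Ganelius (1976).

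## 2. Mathematical Preliminaries

### 2.1. Notational conventions

Let $\mathcal H$ be a real Hilbert space. We view $W\in\mathcal H^n$ as a matrix with $n$ columns in $\mathcal H$, with adjoint $W^\top$. The inputs $a_1,\dots,a_m$ are the columns of $X\in\mathcal H^m$. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.

A *weight* is a bounded, positive, self-adjoint operator $A$ with bounded inverse. It defines a norm $|w|_A^2=\langle w,Aw\rangle$ and a distance $\operatorname{dist}_A$.

We use the following form of the factorization lemma of Douglas (1966).

**Lemma 2.1.** *Let $P$ be the orthogonal projection onto a finite dimensional subspace $\mathcal U$ of a Hilbert space, and let $D,D'$ be linear maps from $\mathbb R^p$ into that space. The following are equivalent.*

1. *For every $w$ there is $v\in\mathcal U$ with $D^\top v=D'^\top w$ and $|v|\le|w|$.*
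2. *$|PDc|\ge|D'c|$ for all $c$.*

*Proof.* Given 1, take $w=D'c$. Then $|w|^2=\langle v,PDc\rangle\le|w||PDc|$. Given 2, the map $PDc\mapsto D'c$ is a well defined contraction. Extend it by zero to an operator $C$ and take $v=C^\top w$. □

### 2.2. Two-Sided Penalties

**Definition 2.1.** *The class $\mathcal O$ consists of the penalties, on matrices of any size, such that*

$$\Omega(W+Y)\ge\Omega(W)\qquad\text{whenever } W^\top Y=0\text{ and }WY^\top=0.$$

*The class $\mathcal G$ consists of those such that*

$$\Omega(V)\le\Omega(W)\qquad\text{whenever }V^\top V\preceq W^\top W\text{ and }VV^\top\preceq WW^\top.$$

The class $\mathcal O$ expresses orthomonotonicity with respect to the map $S(W)=\{WC+DW\}$. Its subclass $\mathcal G$ consists of the functions $h(W^\top W,WW^\top)$ with $h$ nondecreasing in each argument. In turn, $\mathcal G$ contains every sum of orthogonally invariant norms of $QW$ and $WR$. The representation (2) fails even for these sums.

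**Example 2.1.** Let $d=n\ge3$, $\Lambda=\operatorname{diag}(i-\frac12)_{i\le n}$ and

$$\Omega(W)=\|\Lambda^{1/2}W\|_F+\|W\Lambda^{1/2}\|_F.$$

Let $\mathbf 1$ be the vector of ones and let $H_{ij}=1/(i+j-1)$ be the Hilbert matrix. The gradient of $\Omega$ at $H$ is a multiple of $\Lambda H+H\Lambda=\mathbf 1\mathbf 1^\top$. Since $\Omega$ is a strictly convex norm, $H$ is its unique minimizer under the single constraint $\mathbf 1^\top W\mathbf 1=\mathbf 1^\top H\mathbf 1$. This minimizer has rank $n$, whereas (2) allows rank two.

### 2.3. Extremal Rational Functions

For $K>1$, the *Zolotarev number* $Z_k=Z_k(K)$ is the minimum of

$$\max_{[1,K]}|\varphi|\Big/\min_{[-K,-1]}|\varphi|$$

over rational functions $\varphi$ of degree at most $k$. We use Zolotarev's solution of this problem (Akhiezer, 1990; Wachspress, 2013). There are points $1\le\lambda_0<t_1<\lambda_1<\dots<t_k<\lambda_k\le K$ such that

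$$\beta_k(x)=\prod_{l=1}^k\frac{x-t_l}{x+t_l}\quad\text{satisfies}\quad\max_{[1,K]}|\beta_k|=\sqrt{Z_k},\qquad\beta_k(\lambda_i)=(-1)^{k-i}\sqrt{Z_k}.\tag{3}$$

Here $Z_0=1$ and $\beta_0=1$. Note that $\beta_k(-x)=1/\beta_k(x)$. Moreover,

$$e^{-\pi^2k/\log K}\le Z_k\le4e^{-\pi^2k/\log(4K)}.\tag{4}$$

These bounds are equation (3.1) and Corollary 3.2 of Beckermann & Townsend (2017), combined with the standard estimate $\log K\le\mu(1/K)\le\log(4K)$ for the Grötzsch function.

**Lemma 2.2.** *Let $\Lambda$ be a weight. Let $\varphi=p/q$ be a real rational function in lowest terms, of degree at most $k$, with no pole on the spectrum of $\Lambda$. Set*

$$\mathcal K(b)=\{g(\Lambda)q(\Lambda)^{-1}b: g\text{ a polynomial},\ \deg g<k\}.$$

*If $t>0$ and $1\le|\varphi(-t)|\le\infty$, then*

$$\operatorname{dist}_{\Lambda+t}\big((\Lambda+t)^{-1}b,\mathcal K(b)\big)^2\le\langle b,\varphi(\Lambda)^2(\Lambda+t)^{-1}b\rangle.$$

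*Proof.* Put $\theta=1/\varphi(-t)\in[-1,1]$. Then $g(x)=(q(x)-\theta p(x))/(x+t)$ is a polynomial of degree less than $k$. The corresponding element of $\mathcal K(b)$ differs from $(\Lambda+t)^{-1}b$ by $\theta\varphi(\Lambda)(\Lambda+t)^{-1}b$. □

## 3. Characterization of Approximate Representer Theorems

Fix weights $A_1,\dots,A_r$ and consider all penalties

$$\Omega(W)=h(W^\top A_1W,\dots,W^\top A_rW),\qquad W\in\mathcal H^n.\tag{5}$$

Here $n$ is arbitrary, and $h$ takes values in $\mathbb R\cup\{+\infty\}$ and is nondecreasing in each argument. With $A_j=Q_j^\top Q_j$, this family includes every nondecreasing function of the singular values of $Q_1WR_1,\dots,Q_rWR_r$. Rank constraints are one example.

**Definition 3.1.** *Let $\varepsilon\ge0$. A finite dimensional subspace $\mathcal U\subseteq\mathcal H$ is* $\varepsilon$-representing *if, for every penalty (5), every $f:\mathbf M_{m,n}\to\mathbb R\cup\{+\infty\}$ and every $W\in\mathcal H^n$, there is $V\in\mathcal U^n$ with*

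$$f(X^\top V)+\Omega\big(V/\sqrt{1+\varepsilon}\big)\le f(X^\top W)+\Omega(W).$$

These error terms include those of (1), and $\varepsilon=0$ gives an ordinary representer theorem. If $f,\Omega\ge0$ and $\Omega$ is positively homogeneous of degree $p$, then restricting the columns to $\mathcal U$ increases the optimal value by a factor of at most $(1+\varepsilon)^{p/2}$.

The classical proof of the representer theorem uses an orthogonal projection. Here its place is taken by an operator that is almost contractive for all the weights at once.

**Theorem 3.1.** *The following are equivalent.*

1. *$\mathcal U$ is $\varepsilon$-representing.*
2. *There is a bounded linear $T:\mathcal H\to\mathcal U$ with $X^\top T=X^\top$ and $T^\top A_jT\preceq(1+\varepsilon)A_j$ for all $j$.*

*They imply the next condition, and for $r=2$ they are equivalent to it.*

3. *For every nonzero nonnegative combination $A$ of the weights and every $a\in\operatorname{ran}X$,*
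$$\operatorname{dist}_A(A^{-1}a,\mathcal U)^2\le\frac{\varepsilon}{1+\varepsilon}\,|A^{-1}a|_A^2.$$

We derive this from a statement with two input matrices, which is needed again in Section 4.2.

**Lemma 3.1.** *Let $X,X'\in\mathcal H^m$, let $\mathcal U$ be finite dimensional, and consider these conditions.*

*(a) There is a bounded linear $T:\mathcal H\to\mathcal U$ with $X^\top T=X'^\top$ and $T^\top A_jT\preceq A_j$ for all $j$.*

*(b) For all $n$, all positive definite $B_1,\dots,B_r\in\mathbf M_{n,n}$ and all $W\in\mathcal H^n$, there is $V\in\mathcal U^n$ with $X^\top V=X'^\top W$ and*

$$\sum_j\operatorname{tr}(V^\top A_jVB_j)\le\sum_j\operatorname{tr}(W^\top A_jWB_j).$$

*(c) For every nonzero nonnegative combination $A$ of the weights and every $c\in\mathbb R^m$,*

$$\operatorname{dist}_A(A^{-1}Xc,\mathcal U)^2\le|A^{-1}Xc|_A^2-|A^{-1}X'c|_A^2.$$

*Then (a) and (b) are equivalent and imply (c). If $r=2$, then (c) implies (b), and it suffices to assume (c) for combinations with positive coefficients.*

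*Proof.* Condition (a) gives (b) with $V=TW$.

Apply Lemma 2.1 in the norm $|\cdot|_A$, with $D=A^{-1}X$ and $D'=A^{-1}X'$. It shows that (c), for a given $A$, is equivalent to

$$\text{for every $w$ there is $v\in\mathcal U$ with } X^\top v=X'^\top w\text{ and }|v|_A\le|w|_A.\tag{6}$$

Hence (a) implies (c).

Assume (b) and fix $W\in\mathcal H^n$. Let $\mathcal C$ be the set of tuples $(G_1,\dots,G_r)$ of symmetric matrices for which some $V\in\mathcal U^n$ satisfies $X^\top V=X'^\top W$ and $V^\top A_jV\preceq G_j$ for all $j$. This set is nonempty by (b). It is convex because $V\mapsto V^\top A_jV$ is matrix convex. It is closed because a bound on $G_1$ confines $V$ to a compact set.

Suppose that $(W^\top A_jW)_j\notin\mathcal C$. Separation gives symmetric matrices $B_j$ with

$$\sum_j\operatorname{tr}(W^\top A_jWB_j)<\inf_{G\in\mathcal C}\sum_j\operatorname{tr}(G_jB_j).$$

Since $\mathcal C$ is closed upward, each $B_j\succeq0$. Adding a small positive multiple of $I$ to each $B_j$ preserves the inequality, and this contradicts (b). Thus a single $V$ satisfies $X^\top V=X'^\top W$ and $V^\top A_jV\preceq W^\top A_jW$ for all $j$.

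Now let the columns of $W$ be an orthonormal basis of a finite dimensional subspace $E$, and put $T_E=VW^\top$. This operator satisfies the conditions of (a) on vectors in $E$. The net $(T_E)$ is uniformly bounded and takes values in the finite dimensional space $\mathcal U$. It therefore has a pointwise convergent subnet, whose limit satisfies (a).

Finally, let $r=2$ and assume (c). Given $B_1,B_2$, choose a basis $c_1,\dots,c_n$ of $\mathbb R^n$ and numbers $t_l>0$ with $B_1=\sum_lc_lc_l^\top$ and $B_2=\sum_lt_lc_lc_l^\top$. The right side of the inequality in (b) equals $\sum_l|Wc_l|^2_{A_1+t_lA_2}$. Apply (6) to $Wc_l$ and $A_1+t_lA_2$ to obtain $v_l$. Then $V$ defined by $Vc_l=v_l$ satisfies (b). □

*Proof of Theorem 3.1.* Condition 2 gives condition 1 with $V=TW$. Put $X'=X/\sqrt{1+\varepsilon}$. Condition 1, applied to interpolation with the quadratic penalties in (b), gives (b). Multiplying the operator in (a) by $\sqrt{1+\varepsilon}$ then gives condition 2. Condition 3 is (c) for this $X'$. □

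### 3.1. The Role of Idempotence

An exact theorem is available only after the associated subspace-valued map has been iterated until it stabilizes.

**Proposition 3.1.** *A finite dimensional subspace $\mathcal U$ is $0$-representing if and only if it contains a subspace $\mathcal V$ that contains every $A_1^{-1}a_i$ and is invariant under every $A_1^{-1}A_j$.*

*Proof.* Given $\mathcal V$, let $P$ be the $A_1$-orthogonal projection onto it. Then $X^\top P=X^\top$. Also $P$ commutes with the $A_1$-self-adjoint operators $A_1^{-1}A_j$, so it is $A_j$-orthogonal for every $j$. Take $T=P$.

Conversely, let $T$ be given by Theorem 3.1. By the mean ergodic theorem, the averages of its powers converge pointwise to a projection $P$ onto its fixed space $\mathcal V\subseteq\mathcal U$. This projection is orthogonal in each of the equivalent norms $|\cdot|_{A_j}$. Hence $A_jP=P^\top A_j$, and so $P$ commutes with $A_1^{-1}A_j$. Finally, $P^\top a_i=a_i$ gives $PA_1^{-1}a_i=A_1^{-1}a_i$. □

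Stopping the iteration early gives an approximate theorem, which can be very large.

**Proposition 3.2.** *Let $r\ge2$, $I\preceq A_j\preceq\kappa I$, $0<\varepsilon\le1$ and $k=\lceil\frac14\sqrt\kappa\log(8/\varepsilon)\rceil$. The vectors $A_{j_1}\cdots A_{j_l}a_i$ with $0\le l<k$ span an $\varepsilon$-representing subspace $\mathcal U$ of dimension at most $mr^k$.*

*Proof.* We check (b) with $X'=X/\sqrt{1+\varepsilon}$. After a change of basis in $\mathbb R^n$, we may assume $\sum_jB_j=I$. Then $\mathcal L(W)=\sum_jA_jWB_j$ is a weight on $\mathcal H^n$ with spectrum in $[1,\kappa]$. Chebyshev polynomials provide $p$ of degree less than $k$ with

$$|1-xp(x)|^2\le4e^{-4k/\sqrt\kappa}\le\varepsilon/(1+\varepsilon)\qquad\text{on }[1,\kappa].$$

For $C\in\mathbf M_{m,n}$, the matrix $p(\mathcal L)(XC)$ lies in $\mathcal U^n$. It approximates $\mathcal L^{-1}(XC)$ in $|\cdot|_{\mathcal L}$ with squared relative error at most $\varepsilon/(1+\varepsilon)$. Apply Lemma 2.1 in this norm, with $D(C)=\mathcal L^{-1}(XC)$ and $D'=D/\sqrt{1+\varepsilon}$. □

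## 4. Optimal Representer Theorems

### 4.1. Two Weighted Terms

Given $\kappa>1$ and $\varepsilon>0$, let $K=(\kappa+\sqrt{\kappa^2-1})^2$, so that $\kappa=(K+1)/(2\sqrt K)$. Let $k$ be the least integer with $Z_k(K)^2\le\varepsilon/(1+\varepsilon)$. By (4),

$$\pi^{-2}\log\kappa\,\log(1/\varepsilon)\le k\le\big\lceil\pi^{-2}\log(4\kappa)\log(16+16/\varepsilon)\big\rceil.$$

With $t_l$ as in (3), put $\tau_l=(K-t_l)/(\sqrt K(t_l-1))$.

**Theorem 4.1.**

1. *If $\kappa^{-1}A_1\preceq A_2\preceq\kappa A_1$, then*
$$\mathcal U=\operatorname{span}\{(A_2+\tau_lA_1)^{-1}a_i: i\le m,\ l\le k\}$$
*is $\varepsilon$-representing.*
2. *For every $m$ there are such weights and inputs, in a space of dimension $mk$, for which no proper subspace is $\varepsilon$-representing.*

*Thus the optimal number of representers is exactly $mk$.*

*Proof.* For part 1, let $M=(\sqrt KA_2-A_1)/(K-1)$. The hypothesis gives $A_1/(K+1)\preceq M\preceq A_1/2$. Hence $\Lambda=M^{-1/2}A_1M^{-1/2}-I$ has spectrum in $[1,K]$, and

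$$M^{1/2}(\Lambda+t)M^{1/2}=\frac{(K-t)A_1+\sqrt K(t-1)A_2}{K-1}.$$

As $t$ ranges over $[1,K]$, this gives every nonzero nonnegative combination of the weights, up to scale.

Apply Lemma 2.2 to $\varphi=\sqrt{Z_k}\,\beta_k$ and $b=M^{-1/2}a$, where $a\in\operatorname{ran}X$. By (3), $|\varphi|\le Z_k$ on $[1,K]$ and $|\varphi|\ge1$ on $[-K,-1]$. By partial fractions, $\mathcal K(b)$ is spanned by the vectors $(\Lambda+t_l)^{-1}b$, so $M^{-1/2}\mathcal K(b)\subseteq\mathcal U$. The squared relative distance in condition 3 of Theorem 3.1 is therefore at most $Z_k^2$, as required.

For part 2, use (3) in degree $\ell=k-1$, and write $Z=Z_\ell$. By the choice of $k$, we have $Z^2>\varepsilon/(1+\varepsilon)$. Let

$$p(x)=\prod_{l=1}^{\ell}(x-t_l),\qquad q(x)=\prod_{l=1}^{\ell}(x+t_l),\qquad\omega(x)=\prod_{i=0}^{\ell}(x-\lambda_i).$$

By interlacing, the numbers $\mu_i=p(\lambda_i)/\omega'(\lambda_i)$ are positive. Partial fractions give

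$$\frac{p(x)}{\omega(x)}=\sum_i\frac{\mu_i}{x-\lambda_i},\qquad\frac{q(x)}{\omega(x)}=\sum_i\frac{\mu_i/\beta_\ell(\lambda_i)}{x-\lambda_i}.$$

Define a stochastic matrix $N$ by

$$g_j=\sum_i\frac{\mu_i}{\lambda_i+\lambda_j},\qquad N_{ji}=\frac{\mu_i}{g_j(\lambda_i+\lambda_j)}.$$

Dividing the two expansions at $x=-\lambda_j$ gives $\sum_iN_{ji}/\beta_\ell(\lambda_i)=\beta_\ell(\lambda_j)$. In other words, $Ns=Zs$ for the vector $s_i=(-1)^i$.

All minors of $N$ are positive, by Cauchy's determinant formula. So $(N^{-1})_{ij}$ has sign $(-1)^{i+j}$, and

$$\sum_j|(N^{-1})_{ij}|=s_i(N^{-1}s)_i=1/Z.\tag{7}$$

Take $\mathcal H=(\mathbb R^m)^{\ell+1}$, and let $\Lambda$ multiply block $i$ by $\lambda_i$. Set

$$A_1=\Lambda+1,\qquad A_2=(\Lambda+K)/\sqrt K,\qquad Xc=(\sqrt{\mu_i}\,c)_i.$$

These weights satisfy the hypothesis of part 1.

Let $\mathcal U$ be a proper subspace, and let $\nu=(\sqrt{\mu_i}\,z_i)_i\ne0$ be orthogonal to it. Put $y_j=\sum_iN_{ji}z_i$, and fix $j$ maximizing $|y_j|$. By (7), $|z_i|\le|y_j|/Z$ for every $i$. In particular $y_j\ne0$.

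The operator $A=\Lambda+\lambda_j$ is a nonnegative combination of $A_1$ and $A_2$. For $a=Xy_j$,

$$\langle\nu,A^{-1}a\rangle=|A^{-1}a|_A^2=g_j|y_j|^2,\qquad\langle\nu,A^{-1}\nu\rangle=g_j\sum_iN_{ji}|z_i|^2\le\frac{g_j|y_j|^2}{Z^2}.$$

Consequently

$$\operatorname{dist}_A(A^{-1}a,\mathcal U)^2\ge\frac{\langle\nu,A^{-1}a\rangle^2}{\langle\nu,A^{-1}\nu\rangle}\ge Z^2|A^{-1}a|_A^2,$$

which violates condition 3 of Theorem 3.1. □

**Remark 4.1.** Allowing $\mathcal U$ to depend on the error term and the penalty would not help. In the instance of part 2, minimize $\max_j\|A_j^{1/2}VA_j^{-1/2}\|^2$ subject to $X^\top V=X^\top$. The identity is feasible and has value $1$. By Theorem 3.1, the range of any feasible $V$ with value at most $1+\varepsilon$ is $\varepsilon$-representing. Thus $V$ has rank $mk$.

Applying the theorem on both sides gives the replacement for (2).

**Corollary 4.1.** *Let $Q,R$ be invertible with condition numbers at most $\kappa$, scaled so that their singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $\Omega$ be any nondecreasing function of the singular values of $W$, $QW$, $WR$ and $QWR$. For every $W$ there is a matrix*

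$$V=\sum_{i,i'\le m}\ \sum_{l,l'\le k}c_{il,i'l'}\,(Q^\top Q+\tau_l)^{-1}a_i\,b_{i'}^\top(RR^\top+\tau_{l'})^{-1}$$

*with $a_i^\top Vb_i=a_i^\top Wb_i$ for all $i$ and $\Omega(V/(1+\varepsilon))\le\Omega(W)$.*

*Proof.* Let $T$ be the operator of Theorem 3.1 for the weights $I,Q^\top Q$, the inputs $a_i$ and the subspace of Theorem 4.1. Let $T'$ be the corresponding operator for $I,RR^\top$ and the $b_i$. Put $V=TWT'^\top$. It has the stated form and the same observations as $W$. Each of $T$, $QTQ^{-1}$, $T'^\top$ and $R^{-1}T'^\top R$ has norm at most $\sqrt{1+\varepsilon}$. Hence each relevant singular value grows by a factor of at most $1+\varepsilon$. □

After $2mk$ linear solves, problem (1) thus has $(mk)^2$ unknowns, whatever the values of $d$ and $n$.

### 4.2. Monotone Functions of Both Gram Matrices

Penalties in $\mathcal G$ and $\mathcal O$ come with no fixed weights, so we measure the size of a solution by its rank.

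**Definition 4.1.** *For a class $\mathcal C$ of penalties, $\rho(\mathcal C,m,\varepsilon)$ is the least integer $\rho$ with the following property. For every $\Omega\in\mathcal C$ that is $1$-Lipschitz in the operator norm, all $a_i,b_i$ $(i\le m)$ and every $W$ with $\|W\|\le1$, there is $V$ such that*

$$\operatorname{rank}V\le\rho,\qquad a_i^\top Vb_i=a_i^\top Wb_i\quad(i\le m),\qquad\Omega(V)\le\Omega(W)+\varepsilon.$$

Other Lipschitz constants and bounds on $\|W\|$ only rescale $\varepsilon$. If $W$ solves (1), then $V$ solves it within $\varepsilon$ and is described by $\rho(d+n)$ numbers.

**Theorem 4.2.** *As $\varepsilon\to0$, uniformly in $m$,*

$$\rho(\mathcal G,m,\varepsilon)=(1+o(1))\,\frac{m\log^2(1/\varepsilon)}{2\pi^2}.$$

*The lower bound holds already for convex penalties.*

*Proof of the upper bound.* We first construct a rational function. Let $u=\sqrt{\log(2/\varepsilon)}$, and cover $[\varepsilon,2]$ by the intervals $[\varepsilon e^{(j-1)u},\varepsilon e^{ju}]$ with $1\le j\le\lceil u\rceil$. By (3) and (4), a dilated Zolotarev product of degree

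$$\lceil\pi^{-2}(u+\log4)(ju+\log16)\rceil$$

has square at most $e^{-ju}/4$ on the $j$-th interval.

Let $\beta$ be the product of these functions. Its degree is $k=u^4/(2\pi^2)+O(u^3)$. Every factor has modulus at most one on $(0,\infty)$, so $4\beta(s)^2\le\varepsilon/s$ on $[\varepsilon,2]$.

Since $\beta(-s)=1/\beta(s)$, the function $2\beta(s)/(1+\beta(s)^2)$ is even. It therefore equals $\varphi(s^2)$ for a real rational $\varphi$ of degree at most $k$. Also $|\beta|=1$ on the imaginary axis. It follows that

$$|\varphi(-t)|\ge1\quad(t>0),\qquad\varphi(s^2)^2\le\frac\varepsilon s\le1-\Big(1-\frac\varepsilon s\Big)^2\quad(\varepsilon\le s\le2).\tag{8}$$

Let $W=U_1\Sigma U_2^\top$ be a reduced singular value decomposition, and put $\Sigma_\varepsilon=\Sigma+\varepsilon I$ and $\Lambda=\Sigma_\varepsilon^2$. We apply Lemma 3.1 with

$$A_1=I,\qquad A_2=\Lambda^{-1},\qquad X=U_1^\top(a_1,\dots,a_m),\qquad X'=\Sigma\Sigma_\varepsilon^{-1}X.$$

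The subspace is $\mathcal U=\sum_{i=1}^m\Sigma_\varepsilon\,\mathcal K(\Sigma_\varepsilon U_1^\top a_i)$, of dimension at most $mk$.

For $A=I+t\Lambda^{-1}$ with $t>0$, and $b=\Sigma_\varepsilon Xc$, we have $A^{-1}Xc=\Sigma_\varepsilon(\Lambda+t)^{-1}b$. Also $|\Sigma_\varepsilon v|_A=|v|_{\Lambda+t}$ for all $v$. Lemma 2.2 and (8) give

$$\operatorname{dist}_A(A^{-1}Xc,\mathcal U)^2\le\langle b,(I-\Sigma^2\Lambda^{-1})(\Lambda+t)^{-1}b\rangle=|A^{-1}Xc|_A^2-|A^{-1}X'c|_A^2.$$

This is (c), so there is an operator $T$ as in (a).

Put $V=U_1T\Sigma_\varepsilon U_2^\top$ and $W_\varepsilon=U_1\Sigma_\varepsilon U_2^\top$. Then $V$ has rank at most $mk$, and $a_i^\top V=a_i^\top W$. The bounds $\|T\|\le1$ and $\|\Sigma_\varepsilon^{-1}T\Sigma_\varepsilon\|\le1$ give

$$V^\top V\preceq W_\varepsilon^\top W_\varepsilon,\qquad VV^\top\preceq W_\varepsilon W_\varepsilon^\top.$$

Hence $\Omega(V)\le\Omega(W_\varepsilon)\le\Omega(W)+\varepsilon$.

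*Proof of the lower bound.* Let $k$ now be the largest integer for which $\eta:=e^{-\pi\sqrt{2k}}$ exceeds $5\varepsilon k^5$. Then $k\sim\log^2(1/\varepsilon)/(2\pi^2)$. We construct an instance that requires rank greater than $m(k-1)$.

*Choice of nodes.* Put $\delta(\lambda)=\min(\lambda,1/\lambda)^{1/4}$. For $\lambda_1,\dots,\lambda_k>0$, consider the positive semidefinite Cauchy matrix

$$G_{ij}=\delta(\lambda_i)\delta(\lambda_j)\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},\qquad\det G=\prod_i\delta(\lambda_i)^2\prod_{i<j}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)^2.$$

Choose the nodes to maximize the determinant. The maximum is positive, and it is attained because $\delta$ vanishes at $0$ and $\infty$. With $\gamma_i(\lambda)=\prod_{j\ne i}(\lambda-\lambda_j)/(\lambda+\lambda_j)$, Cramer's rule and maximality give

$$\frac1{(G^{-1})_{ii}}=\delta(\lambda_i)^2\gamma_i(\lambda_i)^2=\max_{\lambda>0}\delta(\lambda)^2\gamma_i(\lambda)^2=:e^{-\theta_i}.$$

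Therefore $\log\gamma_i(e^x)^2\le\min(0,|x|/2-\theta_i)$ for all real $x$. Integrate this inequality, using $\int_{\mathbb R}\log\tanh^2(x/2)\,dx=-\pi^2$. The result is $2\theta_i^2\le\pi^2(k-1)$, so $e^{-\theta_i}\ge\sqrt\eta$. Consequently

$$\lambda_i\le1/\eta,\qquad G\succeq\frac{I}{\operatorname{tr}G^{-1}}\succeq\frac{\sqrt\eta}{k}I.\tag{9}$$

*The instance.* Let $\alpha_i=\min(\lambda_i,1)^{1/2}$ and $\Lambda_0=\operatorname{diag}(\lambda_i)$, and define

$$(W_0)_{ij}=\frac{2\alpha_i\alpha_j}{k(\lambda_i+\lambda_j)}.$$

The entries of $W_0$ are at most $1/k$, and those of $\Lambda_0W_0$ are at most $2/k$. Hence $\|W_0\|\le1$ and $\|\Lambda_0W_0\|\le2$. Moreover, $\Lambda_0^{1/4}W_0\Lambda_0^{1/4}=G/k$.

Let $W$ and $\Lambda$ be the direct sums of $m$ copies of $W_0$ and $\Lambda_0$. Let $a_i=b_i$ be the vector $\alpha$ placed in copy $i$. Define

$$\Omega(V)=\max\Big\{\min_{\|C\|\le1}\|V-CW\|,\ \min_{\|C\|\le1}\|V-WC\|\Big\}.$$

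This penalty is convex and $1$-Lipschitz, and $\Omega(W)=0$. It belongs to $\mathcal G$, because $V'^\top V'\preceq V^\top V$ implies $V'=CV$ for a contraction $C$, and likewise on the other side.

*The rank estimate.* Suppose that $V$ has the same observations as $W$ and that $\Omega(V)\le\varepsilon$. Let

$$E(V)=\operatorname{tr}(V^\top\Lambda V)+\operatorname{tr}(V\Lambda V^\top).$$

Since $\Lambda W+W\Lambda=\frac2k\sum_ia_ia_i^\top$ is orthogonal to $V-W$, we have $E(V-W)=E(V)-E(W)$.

Write $V=WC+Y$ with $\|C\|\le1$ and $\|Y\|\le\varepsilon$. By (9) and $\varepsilon\le\eta$,

$$\operatorname{tr}(V^\top\Lambda V)\le\operatorname{tr}(W^\top\Lambda W)+4\varepsilon mk+\varepsilon^2mk/\eta\le\operatorname{tr}(W^\top\Lambda W)+5\varepsilon mk.$$

The second term of $E$ is bounded in the same way. Thus $E(V-W)\le10\varepsilon mk$.

Suppose that $\operatorname{rank}V\le m(k-1)$. The inequality $\lambda_i+\lambda_j\ge2\sqrt{\lambda_i\lambda_j}$, the Eckart–Young theorem and (9) give

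$$E(V-W)\ge2\|\Lambda^{1/4}(V-W)\Lambda^{1/4}\|_F^2\ge2m\eta/k^4.$$

Together the two bounds give $\eta\le5\varepsilon k^5$, contrary to the choice of $k$. □

### 4.3. General Orthomonotone Penalties

Orthomonotonicity alone also gives a bound independent of the dimensions, but a much weaker one.

**Theorem 4.3.** *For all $m$ and $\varepsilon>0$,*

$$\frac m{256}\Big\lfloor\frac1{208\,\varepsilon}\Big\rfloor\le\rho(\mathcal O,m,\varepsilon)\le m\big(\lceil1/\varepsilon\rceil+1\big).$$

*Proof.* Round the nonzero singular values of $W$ to at most $\lceil1/\varepsilon\rceil$ values $s_l$, moving each by at most $\varepsilon/2$. This gives $W'=\sum_ls_lU_l$, where the $U_l$ are partial isometries with mutually orthogonal ranges and mutually orthogonal row spaces.

Let $P_l$ be the orthogonal projection onto $\operatorname{span}\{U_lU_l^\top a_i:i\le m\}$, and put $V'=\sum_ls_lP_lU_l$. Then

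$$a_i^\top V'=a_i^\top W',\qquad V'^\top(W'-V')=0,\qquad V'(W'-V')^\top=0.$$

Hence $\Omega(V')\le\Omega(W')\le\Omega(W)+\varepsilon/2$. Let $P$ be the orthogonal projection onto the span of the $a_i$. The matrix $V=V'+P(W-W')$ has the same observations as $W$, and it proves the upper bound.

For the lower bound, let $k=\lfloor1/(208\varepsilon)\rfloor$, which we may assume positive. On $(\mathbb R^m)^k$, let $W$ multiply block $l$ by $\sqrt{l/k}$. Let $a_i=b_i$ be the columns of the isometry $Xc=k^{-1/2}(c,\dots,c)$. Define

$$F(V)=(W^2-VV^\top)V,\qquad\Omega(V)=\tfrac1{13}\min\{1,\|F(V)\|\}.$$

If $V^\top Y=0$ and $VY^\top=0$, then $F(V)$ equals $F(V+Y)$ times the projection onto the row space of $V$. So $\Omega\in\mathcal O$. The map $F$ is $13$-Lipschitz on $\{\|V\|\le2\}$, and $\|F(V)\|>1$ when $\|V\|\ge2$. So $\Omega$ is $1$-Lipschitz. Also $\Omega(W)=0$.

Suppose that $V$ has the same observations as $W$ and that $\Omega(V)\le\varepsilon$. Then $\|V\|\le2$. A left singular vector $u=(u_l)$ of $V$ with singular value $s\ge1/4$ satisfies $|(W^2-s^2)u|\le52\varepsilon$.

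Choose $l_0$ with $l_0/k$ nearest to $s^2$, so that $|l/k-s^2|\ge|l-l_0|/(2k)$ for all $l$. By the Cauchy–Schwarz inequality,

$$\sum_{l\ne l_0}|u_l|\le4k\cdot52\varepsilon\le1,\qquad\text{and hence}\qquad|X^\top u|\le2/\sqrt k.$$

Separating the singular values of $V$ below $1/4$ from the others, we obtain

$$\frac m2\le\operatorname{tr}(X^\top WX)=\operatorname{tr}(X^\top VX)\le\frac m4+4\sqrt{\frac{m\operatorname{rank}V}{k}}.$$

Thus $\operatorname{rank}V\ge mk/256$. □

### 4.4. Three Weighted Terms

For two terms, Theorem 4.1 replaces the bound of Proposition 3.2 by one logarithmic in $\kappa$. No such improvement exists for three terms, even for quadratic penalties at constant accuracy.

**Theorem 4.4.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $m$ and all $\kappa\ge\kappa_0$. There are a penalty*

$$\Omega(V)=\sum_{j=1}^3\|Q_jVR_j\|_F^2,\qquad I\preceq Q_j^\top Q_j\preceq\kappa I,$$

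*and $m$ consistent constraints $a_i^\top Va_i=1$, such that every feasible $V$ with at most twice the optimal value has rank at least $m\exp(c\kappa^{1/6})$.*

*Proof.* The construction depends on $\tau\ge1$ and $L\in\mathbb N$, which are chosen at the end.

*The instance.* Let $\mathcal H_0$ have an orthonormal basis indexed by the vertices of $m$ complete binary trees of depth $L$. For $i=1,2$, let $S_i$ send each vertex to its $i$-th child and each leaf to zero. Let $\Pi_l$ be the projection onto level $l$, which has dimension $m2^l$. The matrix $Y_0=\sum_l2^{-l/2}\Pi_l$ satisfies

$$\sqrt2\,Y_0S_i=S_iY_0,\qquad\|Y_0\|_F^2=m(L+1).$$

On $\mathcal H_0^4$, let $D=\operatorname{diag}(1,\tau^{1/2},\tau,\tau^{3/2})$. For $\theta\in\{1,\sqrt2\}$ define

$$G_\theta y=\big(y_1,\ y_2-y_1,\ y_3-y_1-\theta S_1(y_2-y_1),\ y_4-y_1-\theta S_2(y_2-y_1)\big).$$

Its inverse is

$$G_\theta^{-1}z=\big(z_1,\ z_1+z_2,\ z_1+\theta S_1z_2+z_3,\ z_1+\theta S_2z_2+z_4\big).$$

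Both operators have norm bounded by an absolute constant. Put

$$\Omega(V)=\|DVD^{-1}\|_F^2+\|D^{-1}VD\|_F^2+\|DG_1VG_{\sqrt2}^{-1}D^{-1}\|_F^2.$$

After moving scalars from the left factors to the right ones, we have $I\preceq Q_j^\top Q_j\preceq c_1\tau^3I$ with $c_1$ absolute. Let $a_1,\dots,a_m$ be the roots of the trees in the first copy of $\mathcal H_0$.

The matrix $W=\operatorname{diag}(Y_0,Y_0,Y_0,Y_0)$ is feasible and satisfies $G_1W=WG_{\sqrt2}$. Hence

$$\Omega(W)=12m(L+1).\tag{10}$$

*Reduction to one block.* Let $V$ be feasible, with diagonal blocks $Y_1,\dots,Y_4$, and put $\omega=\sqrt{\Omega(V)/\tau}$. The first two terms of $\Omega$ bound the Frobenius norm of the off-diagonal blocks of $V$ by $\omega$. The third term does the same for the blocks of $G_1VG_{\sqrt2}^{-1}$ below the diagonal.

It follows that the blocks of $G_1\operatorname{diag}(Y_1,\dots,Y_4)G_{\sqrt2}^{-1}$ below the diagonal have Frobenius norm $O(\omega)$. For $i=1,2$, those in positions $(2,1)$, $(2+i,1)$ and $(2+i,2)$ are

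$$Y_2-Y_1,\qquad Y_{2+i}-Y_1-S_i(Y_2-Y_1),\qquad\sqrt2\,Y_{2+i}S_i-S_iY_2.$$

Therefore $E_i=\sqrt2\,Y_1S_i-S_iY_1$ has Frobenius norm $O(\omega)$. For an absolute constant $c_2$, this gives

$$\|Y_1\|_F^2+\tau\sum_i\|E_i\|_F^2\le c_2\,\Omega(V).\tag{11}$$

*Propagation along the trees.* Let $g_l=2^{-l/2}\operatorname{tr}(\Pi_lY_1)/m$. Feasibility gives $g_0=1$. For $l<L$,

$$\sum_i\operatorname{tr}(\Pi_lS_i^\top E_i\Pi_l)=\sqrt2\operatorname{tr}(\Pi_{l+1}Y_1)-2\operatorname{tr}(\Pi_lY_1)=2^{1+l/2}m(g_{l+1}-g_l).$$

Since $\sum_i\|S_i\Pi_l\|_F^2=2^{l+1}m$, the Cauchy–Schwarz inequality gives

$$\sum_i\|E_i\Pi_l\|_F^2\ge2m(g_{l+1}-g_l)^2.$$

Suppose that $\operatorname{rank}V\le m2^L/\tau$. The inequality $(\operatorname{tr}\Pi_LY_1)^2\le\operatorname{rank}(V)\|Y_1\|_F^2$ then gives $\|Y_1\|_F^2\ge\tau mg_L^2$. By (11),

$$c_2\,\Omega(V)\ge\tau m\Big(g_L^2+\sum_{l<L}(g_l-g_{l+1})^2\Big)\ge\frac{\tau m}{L+1}.$$

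Comparison with (10) yields

$$\Omega(V)\ge\frac{\tau}{12c_2(L+1)^2}\,\Omega(W).$$

Finally, take $\tau=(\kappa/c_1)^{1/3}$ and $L+1=\lfloor\sqrt{\tau/(25c_2)}\rfloor$. The factor above then exceeds $2$, while $2^L/\tau\ge\exp(c\kappa^{1/6})$ for all large $\kappa$. □

## 5. Conclusion

Two-sided penalties do not satisfy the exact representation (2), but they do allow a reduction that is independent of the size of the matrix. We have determined its worst-case size exactly for two weighted terms, asymptotically for monotone functions of both Gram matrices, and up to constants for general orthomonotone penalties. The explicit expansion in Corollary 4.1 applies to every error term. A third weighted term can make any comparable reduction impossible.

Two quantitative questions remain open. For three terms at constant accuracy, the logarithm of the required number of representers per input lies between constant multiples of $\kappa^{1/6}$ and $\kappa^{1/2}$, and we do not know the correct exponent. For convex orthomonotone penalties, the optimal rank lies between the bounds of Theorems 4.2 and 4.3.
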